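\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Lemma}[thm]{Lemma}
\newtheorem{Assumption}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{\LARGE\bf Convergence of Iterative Rank Minimization to Rank One Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when, and how fast, the iterative rank minimization (IRM) method of Sun and Dai drives the semidefinite relaxation of a nonconvex quadratically constrained quadratic program (QCQP) to rank one. The subproblems are solved exactly and the relaxation is assumed to have a nonempty bounded feasible set. It is shown that IRM can simulate a universal Turing machine. Hence its convergence to rank one is undecidable, and its successful runs obey no computable bound on the number of iterations. This holds for feasible QCQPs of one fixed size, with specially constructed constraints and any objective from an open ball. On the positive side, the rank residual of every run converges to one of finitely many levels at a rate $O(k^{-1-\alpha})$, where $\alpha>0$ depends on the constraints. No exponent larger than one is valid for all problems, even when the limit is zero. The construction also gives an undecidability result for the convex-concave procedure with semidefinite constraints.
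\end{abstract}
\begin{IEEEkeywords}
Quadratically Constrained Quadratic Programming; Rank Minimization; Semidefinite Programming; Undecidability
\end{IEEEkeywords}

\section{INTRODUCTION}
Nonconvex quadratically constrained quadratic programs (QCQPs) describe problems in signal processing, sensor localization, power flow and trajectory planning. Their semidefinite relaxation bounds the optimal value, but it returns a solution only when the optimal matrix has rank one \cite{luo}. A common response is to solve a sequence of convex problems, each built from the previous solution. Examples are the log-det heuristic \cite{fazel}, convex iteration \cite{dattorro}, the convex-concave procedure \cite{lipp}, and the iterative rank minimization (IRM) method of Sun and Dai \cite{sundai,sundai2}.

At iteration $k$, IRM bounds the unknown matrix by a scalar $r_k$ on the orthogonal complement of the previous leading eigenvector, and it penalizes $r_k$ with a growing weight $w^k$. Propositions 2 and 3 of \cite{sundai} assert that $r_k\to0$ linearly and that the iterates reach a local optimum. The argument needs the dual optimal values to be negligible compared with $w^k$. These values contain the term $w^kr_k$, so it does not settle the matter. Some failures are to be expected, because QCQP feasibility is NP-hard. Two questions remain: on which problems does IRM succeed, and how long does it take when it does?

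Existing work approaches such questions from two directions. The first uses the Kurdyka--{\L}ojasiewicz inequality \cite{kurdyka} to prove that descent methods on semialgebraic problems converge to stationary points \cite{abs,bp16}. It relies on a sufficient decrease condition, usually supplied by strongly convex subproblems, and it does not say which stationary point is reached. The second exhibits difficult behavior. Reweighted least squares for the log-det objective can diverge \cite{kraemer}, and standard methods can be made to oscillate on specially interpolated smooth convex functions \cite{bp22}. Predicting the simplex method \cite{fs} or online gradient descent \cite{crw} is PSPACE-hard when the dimension grows. Undecidability in fixed dimension is known for piecewise affine dynamical systems \cite{moore,kcg,blondel}, where the update map can be chosen freely. We are not aware of an undecidability result for a rank minimization method.

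This paper answers both questions for IRM in the worst case, assuming exact subproblem solutions and a bounded relaxation. The main result, Theorem~\ref{thm:main}, is that no algorithm can recognize the problems on which IRM succeeds, and no computable function bounds its running time on them. For each $w>1$ this holds for feasible problems of one fixed size, although QCQPs of fixed size can themselves be solved in polynomial time \cite{bpr}. The constraints are designed for the purpose, but small perturbations of the objective change nothing. Theorem~\ref{thm:rate} gives the convergence statement that does hold: $r_k$ tends to one of finitely many levels at a rate $O(k^{-1-\alpha})$. The exponent one cannot be improved uniformly. For rational $w$, the two theorems together show that recognizing success is exactly as hard as the halting problem.

The proof exploits the feature that separates IRM from trace penalties. Its penalty is a largest eigenvalue, so the dual variable can change from step to step and steer the iterates along a prescribed orbit. We combine this with the encoding of Turing machines in \cite{moore,kcg}, moment relaxations \cite{lasserre}, and the disjunctive description of a convex hull \cite{balas}.

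The problem and the method are stated in \S II. Limits and rates are analyzed in \S III. The simulation and undecidability are proved in \S IV. Two further examples are given in \S V, and \S VI concludes.

\section{Problem Formulation}
Consider the homogeneous QCQP in $n\ge2$ variables
\begin{equation}\label{eq:qcqp}
\min_x\ x^TQ_0x\quad\text{s.t.}\quad x^TQ_jx\le c_j,\quad j=1,\dots,m,
\end{equation}
with symmetric $Q_j$. An equality is written as two inequalities. The relaxation minimizes $\langle Q_0,X\rangle$ over
\[
\cP=\{X\succeq0:\ \langle Q_j,X\rangle\le c_j,\ j=1,\dots,m\}.
\]

\begin{Assumption}\label{as}
The set $\cP$ is nonempty and bounded.
\end{Assumption}

Let $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues, $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the Frobenius norm. For $v\neq0$ put
\[
\varphi(X,v)=\max\{t^TXt:\ |t|=1,\ t\perp v\}.
\]
Then $\varphi(X,v)\ge\lambda_2(X)$, with equality when $v$ is a leading eigenvector of $X$. If the columns of $V$ are an orthonormal basis of $v^\perp$, the constraint $rI-V^TXV\succeq0$ of \cite{sundai} reads $r\ge\varphi(X,v)$. The method is therefore as follows.

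\medskip
\noindent\framebox{\begin{minipage}{0.95\linewidth}
\textbf{Algorithm: Iterative Rank Minimization \cite{sundai}}\\
\textbf{Input:} the data of (\ref{eq:qcqp}) and a weight $w>1$
\begin{enumerate}
\item Let $X_0$ minimize $\langle Q_0,X\rangle$ over $\cP$.
\item For $k=1,2,\dots$, let $v_{k-1}$ be a unit leading eigenvector of $X_{k-1}$, let $X_k$ minimize $\langle Q_0,X\rangle+w^k\varphi(X,v_{k-1})$ over $\cP$, and set $r_k=\varphi(X_k,v_{k-1})$.
\end{enumerate}
\end{minipage}}
\medskip

Any infinite sequence generated in this way is called a \emph{run}. It \emph{converges to rank one} if $r_k\to0$. In practice the run is stopped once $r_k\le\epsilon$. Below, $C$ denotes a positive constant whose value may change from line to line.

\section{Limits and Convergence Rate of IRM}
\subsection{The Stalling Levels}
Let $T(v)=\min_{X\in\cP}\varphi(X,v)$, which is continuous on the unit sphere. For $s$ in the compact interval $\lambda_2(\cP)$, define the least available progress at level $s$,
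\begin{equation}\label{eq:gain}
\Gamma(s)=\min\{s-T(v):\ X\in\cP,\ \lambda_2(X)=s,\ v\text{ a unit leading eigenvector of }X\}.
\end{equation}
This function is nonnegative and semialgebraic, and it is lower semicontinuous by compactness. The elements of $\Lambda=\{s:\Gamma(s)=0\}$ are called \emph{stalling levels}.

We use two standard facts \cite{bcr,vdd}. A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function of one variable is $C^1$ outside a finite set, and to the right of any point it has a convergent Puiseux expansion with nonnegative exponents. Following a curve of least progress, as we do next, is the usual way to prove {\L}ojasiewicz inequalities \cite{kurdyka}.

\begin{Lemma}\label{lem:levels}
Under Assumption~\ref{as}, $\Lambda$ is finite. There are $q\in(1,2)$ and $C$ such that $\Gamma(s)\ge(s-s_*)^q/C$ whenever $s_*\in\Lambda$, $s\in\lambda_2(\cP)$ and $0\le s-s_*\le1/C$.
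\end{Lemma}
\begin{proof}
Select a semialgebraic curve $(X(s),v(s))$ of minimizers in (\ref{eq:gain}), and let $M=\max_{\cP}\lambda_1$. We have $X(s')\preceq s'I+Mv(s')v(s')^T$. Hence $T(v(s))\le s'+M|v(s)-v(s')|^2$, that is,
\begin{equation}\label{eq:curve}
\Gamma(s)\ge s-s'-M|v(s)-v(s')|^2.
\end{equation}
At an interior point $s$ where $v$ is differentiable, the right side is positive for $s'$ slightly below $s$. Thus $\Lambda$ is finite.

By the Puiseux expansion there is an integer $l\ge3$ such that $|v'(s_*+t)|\le Ct^{1/l-1}$ for all $s_*\in\Lambda$ and all small $t>0$ with $s_*+t\in\lambda_2(\cP)$. Put $q=2-2/l$. For $0<h\le t/2$, inequality (\ref{eq:curve}) gives $\Gamma(s_*+t)\ge h-Ch^2t^{-q}$. Take $h=t^q/(2C)$.
\end{proof}

\subsection{Convergence of the Rank Residual}
\begin{thm}\label{thm:rate}
Under Assumption~\ref{as} there is $\alpha>0$, depending only on $\cP$, with the following property. For every $Q_0$, every $w>1$ and every run, there is $s_*\in\Lambda$ such that
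\[
|r_k-s_*|=O(k^{-1-\alpha}).
\]
Moreover, there is an algorithm which, given rational data satisfying Assumption~\ref{as} and a rational $w>1$, halts if and only if some run converges to rank one.
\end{thm}
\begin{proof}
Let $s_k=\lambda_2(X_k)$, and let $D$ be the difference between the maximum and the minimum of $\langle Q_0,\cdot\rangle$ on $\cP$. Comparing $X_{k+1}$ with a minimizer of $\varphi(\cdot,v_k)$ gives
\begin{equation}\label{eq:descent}
s_{k+1}\le r_{k+1}\le T(v_k)+Dw^{-k-1}\le s_k-\Gamma(s_k)+Dw^{-k-1}.
\end{equation}
So the nonnegative sequence $s_k+(D+1)w^{-k}/(w-1)$ decreases by at least $\Gamma(s_k)+w^{-k-1}$ at step $k$. Call its limit $s_*$. Then $s_k\to s_*$ and $\Gamma(s_k)\to0$, and lower semicontinuity gives $s_*\in\Lambda$.

Put $e_k=s_k-s_*+(D+1)w^{-k}/(w-1)>0$. For large $k$, Lemma~\ref{lem:levels} yields
\[
e_k^q\le C\big((s_k-s_*)_+^q+w^{-k-1}\big)\le C(e_k-e_{k+1}).
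\]
Therefore $e_{k+1}^{1-q}-e_k^{1-q}\ge(q-1)/C$, and $e_k=O(k^{-1/(q-1)})$. Since $1/(q-1)>1$, the first claim follows from (\ref{eq:descent}).

Let $s^+$ be the least positive element of $\Lambda$, or $+\infty$ if there is none. By (\ref{eq:descent}), $s_*\le s_k+Dw^{-k}/(w-1)$. Hence $s_*=0$ if and only if $s_k+Dw^{-k}/(w-1)<s^+$ for some $k$. For each $k$, the existence of iterates $X_0,\dots,X_k$ with this property is a first-order sentence over the reals, and it is decidable by Tarski's theorem \cite{bpr}. The algorithm tests $k=0,1,2,\dots$ in turn.
\end{proof}

\section{Universal Computation by IRM}
We construct a QCQP on which $r_k$ creeps toward the stalling level $1$ while the leading eigenvector carries out a computation at a shrinking scale. If the computation halts, an unstable coordinate is switched on and leads the iterates to rank one.

\subsection{Piecewise Affine Systems}
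A \emph{box system} consists of pairwise disjoint closed rational rectangles $B_1,\dots,B_N\subset[1,2]^2$ and rational affine maps $f_1,\dots,f_{N-1}$ of $\R^2$. An orbit moves by $z_{k+1}=f_e(z_k)$ when $z_k\in B_e$ with $e<N$, and it \emph{halts} when it enters $B_N$. A point $z_0$ is \emph{admissible} if its orbit never leaves the union of the rectangles.

\begin{Lemma}[after \cite{moore,kcg}]\label{lem:tm}
There are a box system and a computable map from the inputs of a universal Turing machine to admissible rational points, such that the orbit halts after $t$ steps if and only if the machine does.
\end{Lemma}
\begin{proof}
Take a machine with symbols $0,1$, blank $0$, and states $0,\dots,S-1$, one of which is the halting state. Let $(a_i)_{i\ge1}$ and $(b_i)_{i\ge1}$ be the left and right half tapes, with $b_1$ scanned. Encode a configuration in state $s$ by
\[
z=\Big(1+\frac{2s+\sum_i2a_i3^{-i}}{2S},\ 1+\sum_i2b_i3^{-i}\Big).
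\]
Different triples $(s,a_1,b_1)$ lie in disjoint rectangles, and on each of them one machine step is a rational affine map. The halting state is covered by a single rectangle.
\end{proof}

\subsection{A Descent Function for the System}
Fix a box system, a weight $w>1$, and a rational $\theta\in[1/2,1)$ with $w\theta^3\ge1$. Put $B_0=\{0\}$ and $f_0=f_N=0$. For a small rational $\eta\in(0,1/4]$, write
\[
[\sigma,z,h]=\big(\sigma,\ \sigma(1+\eta z_1),\ \sigma(1+\eta z_2),\ h\big)\in\R^4.
\]
Here $\sigma$ is the scale and $h$ is the unstable coordinate. For $p\in\R^4$ let $\xi(p)=(p_1,p_2,p_3)$ and $y(p)=(p_2-p_1,p_3-p_1)$, so that $y([\sigma,z,h])=\eta\sigma z$. Define the rational polytopes
\[
\Pi_0=\{[\sigma,0,h]:\ \sigma,h\in[0,1]\},\qquad
\Pi_e=\{[\sigma,z,0]:\ \sigma\in[0,1],\ z\in B_e\}\quad(1\le e\le N).
\]
They lie in the ball $|p|<3$ and meet only at the origin. Let $\chi_N=1$ and $\chi_e=0$ for $e<N$. The formula
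\begin{equation}\label{eq:F}
F_e([\sigma,z,h])=[\theta\sigma,\ f_e(z),\ h/\theta+\chi_e\theta\sigma]
\end{equation}
defines a linear map of $\R^4$. The map $G_e(p)=2F_e(p)-p$ has the form
\[
G_e(p)=\big((2\theta-1)\xi(p)+g_e(p),\ (2/\theta-1)p_4+2\theta\chi_ep_1\big),
\]
where $g_e([\sigma,z,h])=(0,\,2\theta\eta\sigma(f_e(z)-z))\in\R^3$. Let $F$ and $G$ be the maps on $\Pi=\bigcup_e\Pi_e$ that equal $F_e$ and $G_e$ on $\Pi_e$.

The map equal to $f_e(z)-z$ on $B_e$ is bounded and Lipschitz on $\bigcup_eB_e$, because the boxes are disjoint and compact. For $p=[\sigma,z,h]$ and $p'=[\sigma',z',h']$ we have
\[
\eta\sigma'(z-z')=y(p-p')-\eta(\sigma-\sigma')z.
\]
Hence there is an integer $L\ge1$, independent of $\eta$, such that
\begin{equation}\label{eq:lip}
|g_e(p)-g_i(p')|\le L\big(|y(p-p')|+\eta|p_1-p_1'|\big)
\end{equation}
for all $p\in\Pi_e$ and $p'\in\Pi_i$, and for all $p,p'\in\R^4$ when $e=i$. The same identity gives, with $C$ depending on $\eta$,
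\begin{equation}\label{eq:sep}
p_1+p_1'\le C|p-p'|\qquad(p\in\Pi_e,\ p'\in\Pi_i,\ e\ne i).
\end{equation}
In particular, $F$ is Lipschitz on $\Pi$. With $\beta=\eta^2/64$, the descent function is
\[
R(p)=(1-\theta)|\xi(p)|^2+8L^2|y(p)|^2-\beta(1/\theta-1)p_4^2.
\]
The next lemma provides the dual variables of the IRM subproblems.

\begin{Lemma}\label{lem:dual}
Let $\eta$ be sufficiently small. For every $u=[\sigma,z,h]\in\Pi_i$ with $\sigma>0$, we have $u_j-G(u)_j\ge(1-\theta)\sigma$ for $j\le3$. Furthermore, there are $\rho_1,\rho_2,\rho_3\in[1/2,2]$ such that, with $\rho_4=\beta$, each polynomial
\[
\Phi_e(p)=R(p)-R(u)+\sum_{j=1}^4\rho_j(p_j-u_j)\big(G_e(p)_j-u_j\big),\qquad0\le e\le N,
\]
satisfies $\Phi_e(p)\ge\frac\beta2|p-u|^2$ on $\Pi_e$ and $\nabla^2\Phi_e\succeq\beta I$.
\end{Lemma}
\begin{proof}
For $j\le3$ take $\rho_j=\partial_jR(u)/(u_j-G(u)_j)$. Both numerator and denominator equal $2(1-\theta)\sigma+O(L^2\eta\sigma)$. For small $\eta$ this gives the first claim and $\rho_j\in[1/2,2]$. We also require $\eta\le1/(16L)$.

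Put $\delta=p-u$ and $\hat g=g_e(p)-g_i(u)$. The choice of $\rho_j$ cancels the terms $\partial_jR(u)\delta_j$ for $j\le3$, leaving
\begin{align*}
\Phi_e(p)={}&(1-\theta)|\xi(\delta)|^2+8L^2|y(\delta)|^2+\sum_{j\le3}\rho_j\delta_j\big((2\theta-1)\delta_j+\hat g_j\big)\\
&+\beta\delta_4^2/\theta+2\theta\beta\chi_ep_1\delta_4.
\end{align*}
By (\ref{eq:lip}), the first line is at least
\[
\big(\tfrac12-2L\eta\big)|\xi(\delta)|^2+8L^2|y(\delta)|^2-2L|\xi(\delta)||y(\delta)|\ \ge\ \tfrac14|\xi(\delta)|^2.
\]
For $p\in\Pi_e$, the last term of $\Phi_e$ vanishes unless $e=N$ and $u_4>0$. In that case $u\in\Pi_0$, so $\eta p_1\le|y(p)|=|y(\delta)|\le2|\xi(\delta)|$. The absolute value of the term is then at most
\[
\tfrac\beta2\delta_4^2+2\beta p_1^2\le\tfrac\beta2\delta_4^2+\tfrac18|\xi(\delta)|^2.
\]
Thus $\Phi_e(p)\ge\frac\beta2|\delta|^2$. For arbitrary $\delta\in\R^4$, the form $\frac12\delta^T\nabla^2\Phi_e\,\delta$ is given by the same expression with $\hat g=g_e(\delta)$ and with $\delta_1$ in place of $p_1$. The same estimates apply to it.
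\end{proof}

From now on $\eta$ is fixed.

\subsection{Construction of the QCQP}
Let $\cK$ be the cone of linear functionals $\cL$ on polynomials of degree at most four in $p\in\R^4$ that satisfy
\[
\cL[P^2]\ge0\quad(\deg P\le2),\qquad\cL[(9-|p|^2)P^2]\ge0\quad(\deg P\le1).
\]
Equivalently, $M(\cL)\succeq0$, where $M(\cL)$ is the direct sum of the $15\times15$ moment matrix and the $5\times5$ localizing matrix \cite{lasserre}. The linear map $\cL\mapsto M(\cL)$ is injective. Evaluation at any point of $\Pi$ belongs to $\cK$.

\begin{Lemma}\label{lem:mom}
Let $\cL\in\cK$. Then $|\cL[P]|\le81\cL[1]$ for every monomial $P$ of degree at most four. If $\cL[1]=1$, put $\bar p=\cL[p]$ and $\nu=\cL[|p-\bar p|^2]$. Then every $P$ of degree at most four with coefficients in $[-1,1]$ satisfies $|\cL[P]-P(\bar p)|\le C\nu$, where $C$ is absolute.
\end{Lemma}
\begin{proof}
We have $\cL[|p|^4]\le9\cL[|p|^2]\le81\cL[1]$. This bounds the diagonal of the moment matrix, and hence all its entries. If $\cL[1]=1$, then $|\bar p|\le3$. With $\delta=p-\bar p$,
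\[
36-|\delta|^2=2(9-|p|^2)+2(9-|\bar p|^2)+|p+\bar p|^2.
\]
Multiplying by $|\delta|^2$ and applying $\cL$ gives $\cL[|\delta|^4]\le36\nu$. By the Cauchy--Schwarz inequality, $\cL$ is at most $36\nu$ in absolute value on each monomial in $\delta$ of degree two, three or four. Expanding $P$ about $\bar p$ completes the proof.
\end{proof}

For a small rational $a>0$, define $v(p)=(1,ap,0)\in\R^6$ and $\ell(p)=1+a^2R(p)/10$. Writing $v=v(p)$ and $v'=v(F_e(p))$, let
\begin{equation}\label{eq:Y}
Y_e(p)=\ell(p)I_6+(v^Tv')\big(vv'^T+v'v^T\big)-|v'|^2vv^T.
\end{equation}
The entries are polynomials of degree at most four in $p$, and $Y_e=\mathrm{diag}(2,1,\dots,1)+O(a)$ coefficientwise. We take $a$ so small that $3/4\le\ell\le5/4$ and $1/2\le v^Tv'\le2$ on $\Pi$, and that
\begin{equation}\label{eq:floor}
\cL[Y_e]\succeq\tfrac34\cL[1]I_6\qquad\text{for all }\cL\in\cK.
\end{equation}
The quadratic form of $Y_e(p)-\ell(p)I_6$ vanishes on $v^\perp$, so this matrix has at most one positive eigenvalue. It maps $v'$ to $(v^Tv')^2v'$. For $p\in\Pi_e$ we conclude that
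\begin{equation}\label{eq:eig}
\varphi(Y_e(p),v(p))=\ell(p),\quad\text{and the leading eigenspace of $Y_e(p)$ is spanned by }v(F(p)).
\end{equation}

Put $K=40/(\beta a^2(1-\theta)^2)$. Choose an integer $J\ge1$ such that $\sigma_0=\theta^J$ satisfies $3Ka^2\sigma_0^2\le1/4$. Given an admissible rational $z_0$, let
\[
u_0=[\sigma_0,z_0,0],\qquad Y_\inn=2I_6+v(u_0)v(u_0)^T,\qquad v_*=v([0,0,1]),\qquad Y_\out=Kv_*v_*^T.
\]
Choose a rational $\tau\in(0,1/2]$ with $\tau M(\cL)\preceq\frac12I$ whenever $\cL\in\cK$ and $\cL[1]\le1$. Define $\cP$ as the set of positive semidefinite matrices
\begin{equation}\label{eq:X}
X=\mathrm{diag}\Big(\sum_{e=0}^N\cL_e[Y_e]+\mu_\inn Y_\inn+\mu_\out Y_\out,\ \tau M(\cL_0),\dots,\tau M(\cL_N),\ \tau\mu_\inn\Big),
\end{equation}
where the $\cL_e$ are linear functionals, $\omega_e=\cL_e[1]$, and
\begin{equation}\label{eq:lin}
\cL_e[p]\in\omega_e\Pi_e\quad(0\le e\le N),\qquad\mu_\out=1-\mu_\inn-\sum_e\omega_e\ge0.
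\end{equation}
The parameters $\cL_e$ and $\mu_\inn$ can be read linearly from $X$. Therefore (\ref{eq:X}) and (\ref{eq:lin}) amount to a list of rational constraints $\langle Q_j,X\rangle\le c_j$, and these define the QCQP. Neither $n=20N+27$ nor $m$ depends on $z_0$.

By (\ref{eq:floor}), under these constraints $X\succeq0$ holds exactly when all $\cL_e\in\cK$ and $\mu_\inn\ge0$. Let $X_\inn$ and $X_\out$ be the members of $\cP$ with $\mu_\inn=1$ and $\mu_\out=1$. For $p\in\Pi_e$, let $\bar X_e(p)$ be the member in which $\cL_e$ is evaluation at $p$. Vectors of $\R^6$ are regarded as vectors of $\R^n$ by appending zeros. All blocks after the first are at most $\frac12I$, so (\ref{eq:eig}) also holds with $\bar X_e(p)$ in place of $Y_e(p)$.

\subsection{Undecidability of Convergence}
We first show that each intended iterate is a sharp minimizer of the penalty.

\begin{prop}\label{prop:step}
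If $a$ is sufficiently small, there is a constant $C$, independent of $z_0$, such that the following hold for all $X\in\cP$.
\begin{enumerate}
\item Let $u=[\sigma,z,h]\in\Pi_i$ with $\sigma>0$, and suppose $\sigma\le h\le\theta$ if $i=0$. Then $\Delta=\varphi(X,v(u))-\ell(u)$ satisfies $\Delta\ge\mu_\inn/2$ and $\|X-\bar X_i(u)\|\le C\Delta/\sigma^3$.
\item Let $v=v([\sigma,0,1])$ with $0\le\sigma\le\sigma_0$. Then $\Delta=\varphi(X,v)-\varphi(X_\out,v)$ satisfies $\Delta\ge\mu_\inn/2$ and $\|X-X_\out\|\le C\Delta$.
\end{enumerate}
\end{prop}
\begin{proof}
\emph{Part 1, dual bound.} Let $\mathbf e_1,\dots,\mathbf e_4$ be the standard basis of $\R^4$. The vectors $t_j=(-au_j,\mathbf e_j,0)$ for $j\le4$ and $t_5=(0,0,1)$ are orthogonal to $v(u)$. Their Rayleigh quotients $\psi_j(X)=t_j^TXt_j/|t_j|^2$ are therefore at most $\varphi(X,v(u))$. Put $\kappa=1+a^2u^TF(u)$. Substitution in (\ref{eq:Y}) gives $\psi_5(Y_e(p))=\ell(p)$ and, for $j\le4$,
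\begin{equation}\label{eq:ray}
\psi_j(Y_e(p))=\ell(p)+\frac{a^2}{|t_j|^2}(p_j-u_j)\big(\kappa(G_e(p)-u)+a^2E_e(p)\big)_j,
\end{equation}
where
\[
E_e(p)=2\big(p^TF_e(p)-u^TF(u)\big)(F_e(p)-u)-\big(|F_e(p)|^2-u^TF(u)\big)(p-u).
\]
The cubic $E_e$ has bounded coefficients. Since $F$ is Lipschitz on $\Pi$, we also have $|E_e(p)|\le C|p-u|$ on $\Pi_e$. Both bounds are uniform in $u$ and $a$.

With $\rho_j$ from Lemma~\ref{lem:dual}, set $\pi_j=\rho_j|t_j|^2/(10\kappa)$ for $j\le4$ and $\pi_5=1-\sum_{j\le4}\pi_j$. Because $\sum_j\rho_j\le7$, all five weights are bounded below by a positive constant when $a$ is small. The average $\Psi=\sum_j\pi_j\psi_j$ satisfies
\[
\Psi(Y_e(p))-\ell(u)=\frac{a^2}{10}\Big(\Phi_e(p)+\frac{a^2}\kappa\sum_{j\le4}\rho_j(p_j-u_j)E_e(p)_j\Big).
\]
If $\omega_e=0$, then $\cL_e=0$ by Lemma~\ref{lem:mom}, and the index $e$ is omitted from the sums below. Otherwise let $\bar p_e\in\Pi_e$ and $\nu_e$ be the mean and variance of $\cL_e/\omega_e$, as in that lemma. The covariance matrix of this functional is positive semidefinite, so Lemma~\ref{lem:dual} gives
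\begin{equation}\label{eq:jensen}
\cL_e[\Phi_e]\ge\tfrac\beta2\,\omega_e\big(|\bar p_e-u|^2+\nu_e\big).
\end{equation}
By Lemma~\ref{lem:mom}, applying $\cL_e$ to the second term in the bracket gives at most $Ca^2\omega_e(|\bar p_e-u|^2+\nu_e)$ in absolute value, with $C$ independent of $a$. Fix $a$ so that $Ca^2\le\beta/4$. Later constants may depend on $a$.

Next, $\Psi(Y_\inn)\ge2$, and $h\le\theta$ gives $\Psi(Y_\out)\ge\beta Ka^2(1-h)^2/(10\kappa)\ge2$. Since $\ell(u)\le5/4$, we obtain
\begin{equation}\label{eq:growth}
\Delta\ge\Psi(X)-\ell(u)\ge\tfrac34(\mu_\inn+\mu_\out)+\frac{a^2\beta}{40}\sum_e\omega_e\big(|\bar p_e-u|^2+\nu_e\big).
\end{equation}
In particular, $\Delta\ge\mu_\inn/2$.

\emph{Part 1, sharpness.} From (\ref{eq:sep}) and (\ref{eq:growth}), $1-\omega_i\le C\Delta/\sigma^2$. If $\omega_i<1/2$, the claim follows because $\cP$ is bounded. Otherwise $\bar p=\bar p_i$ satisfies $|\bar p-u|^2+\nu_i\le C\Delta$, and Lemma~\ref{lem:mom} yields
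\begin{equation}\label{eq:near}
\|X-\bar X_i(\bar p)\|\le C\Delta/\sigma^2.
\end{equation}
Each $\psi_j(X)$ is at most $\ell(u)+\Delta$, while their average $\Psi(X)$ is at least $\ell(u)$. Hence $|\psi_j(X)-\psi_5(X)|\le C\Delta$. Combining this with (\ref{eq:near}) and with (\ref{eq:ray}) at $p=\bar p$ gives
\[
|\bar p_j-u_j|\,|G(u)_j-u_j|\le C\Delta/\sigma^2+C|\bar p-u|^2\le C\Delta/\sigma^2.
\]
For $j\le3$ the second factor is at least $(1-\theta)\sigma$ by Lemma~\ref{lem:dual}. For $j=4$, either $i\ne0$ and $\bar p_4=u_4=0$, or $i=0$ and that factor equals $2(1/\theta-1)h\ge(1-\theta)\sigma$. Thus $|\bar p-u|\le C\Delta/\sigma^3$, and (\ref{eq:near}) completes Part 1.

\emph{Part 2.} We have $\bar r:=\varphi(X_\out,v)\le K|v-v_*|^2=3Ka^2\sigma^2\le1/4$. Choose a unit vector $t\in\R^6$, orthogonal to $v$, with $t^TY_\out t=\bar r$. By (\ref{eq:floor}),
\[
\varphi(X,v)\ge t^TXt\ge\mu_\out\bar r+\tfrac34(1-\mu_\out)\ge\bar r+\tfrac12(1-\mu_\out).
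\]
Both claims follow, since $\mu_\inn\le1-\mu_\out$ and $\|X-X_\out\|\le C(1-\mu_\out)$.
\end{proof}

\begin{thm}\label{thm:sim}
For every box system and every $w>1$, there are integers $n,m$ and an open ball $\mathcal Q$ of symmetric matrices, with rational center, such that the following holds. From each admissible rational $z_0$ one can compute $m$ rational constraints in $n$ variables with these properties.
\begin{enumerate}
\item The set $\cP$ is bounded and contains a positive definite matrix. The QCQP has exactly two feasible points, $\pm x_*$.
\item For $Q_0\in\mathcal Q$, the sequence $(X_k,r_k)$ is unique and does not depend on $Q_0$. Until the orbit halts, it is read from the entries of the leading eigenvectors as
\[
z_k=\eta^{-1}\big(v_{k,3}/v_{k,2}-1,\ v_{k,4}/v_{k,2}-1\big).
\]
\item If the orbit never halts, then $r_k>1$ for all $k$ and $r_k\to1$.
\item If the orbit halts after $t$ steps, there is $k_*>t$ such that $r_k\ge3/4$ for $k<k_*$, $X_k=x_*x_*^T$ for $k\ge k_*$, and $r_k=0$ for $k>k_*$.
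\end{enumerate}
When $Q_0$ is the center of $\mathcal Q$, the same conclusions hold with any weights $w_k\ge1$ in place of $w^k$.
\end{thm}
\begin{proof}
Use the constraints (\ref{eq:X}) and (\ref{eq:lin}). Boundedness follows from Lemma~\ref{lem:mom}. To obtain a positive definite member, take all weights $\omega_e,\mu_\inn,\mu_\out$ positive, and let $\cL_e/\omega_e$ be the average over a small ball centered in $\Pi_e$. The first block of $X\in\cP$ is never zero. So a member of rank at most one has no other nonzero block, and it equals $X_\out$. This proves 1) with $x_*=\sqrt Kv_*$.

Let $C\ge1$ be the constant of Proposition~\ref{prop:step}, enlarged so that also $\|X-X_\inn\|\le C(1-\mu_\inn)$ on $\cP$. Let $Q^\circ$ be the matrix supported on the last diagonal entry with $\langle Q^\circ,X\rangle=-\gamma\mu_\inn$, and let $\mathcal Q$ be the open ball of radius $\gamma/(2C)$ about it. Choose the rational $\gamma\in(0,1/2)$ so small that $\|Q_0\|<\sigma_0^3/C$ on $\mathcal Q$. For $Q_0\in\mathcal Q$ we have $\langle Q_0,X-X_\inn\rangle\ge\gamma(1-\mu_\inn)/2$. Hence $X_0=X_\inn$, and $v_0$ is parallel to $v(u_0)$.

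Set $u^0=u_0$ and $u^{k}=F(u^{k-1})$. By (\ref{eq:F}), $u^k=[\theta^{J+k},z_k,0]$ until the orbit halts. If it halts at step $t$, then
\[
u^k=[\theta^{J+k},\ 0,\ \theta^{J+2t+2-k}]\qquad(t+1\le k\le J+2t+2).
\]
Part 1 of Proposition~\ref{prop:step} applies to all these points except the last, which has $h=1$.

Suppose that $v_{k-1}$ is parallel to $v(u)$, where $u=u^{k-1}\in\Pi_i$ is covered by Part 1. At any $X\in\cP$, the objective of subproblem $k$ exceeds its value at $\bar X_i(u)$ by at least
\[
\big(w^k\theta^{3(k-1)}\sigma_0^3/C-\|Q_0\|\big)\,\|X-\bar X_i(u)\|.
\]
The first factor is positive because $w\theta^3\ge1$. So $X_k=\bar X_i(u)$ is the only minimizer. By (\ref{eq:eig}), $r_k=\ell(u^{k-1})\ge3/4$, and $v_k$ is parallel to $v(u^k)$. Induction gives the formula for $z_k$. If the orbit never halts, then $R(u^k)>0$ and $R(u^k)\to0$, which proves 3).

If the orbit halts, put $k_*=J+2t+3$. The same comparison, now with Part 2, gives $X_{k_*}=X_\out$. From then on the leading eigenvector is parallel to $v_*$, and Part 2 with $\sigma=0$ gives $X_k=X_\out$ and $r_k=0$. This proves 4) and completes 2).

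Finally, let $Q_0=Q^\circ$ and $w_k\ge1$. In each subproblem the excess over the intended iterate is $w_k\Delta-\gamma\mu_\inn\ge(1-2\gamma)\Delta$, which is positive at every other point of $\cP$.
\end{proof}

\begin{thm}\label{thm:main}
For every $w>1$ there are $n,m$ and a computable family of feasible rational QCQPs with $n$ variables and $m$ constraints, all satisfying Assumption~\ref{as} and each having a unique sequence of IRM iterates, such that:
\begin{enumerate}
\item No algorithm decides on this family whether IRM converges to rank one, or whether it stops with a given tolerance $\epsilon\in[0,1/2]$.
\item On the members where IRM stops, it returns a global optimum, but no computable function of the input length bounds the number of iterations.
\end{enumerate}
The iterates are unchanged when the objective varies in a fixed open ball. For rational $w$, deciding whether some run converges to rank one, over all rational QCQPs satisfying Assumption~\ref{as}, is equivalent to the halting problem.
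\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:sim} to the system of Lemma~\ref{lem:tm}, with $Q_0$ the center of $\mathcal Q$. Convergence to rank one and stopping are each equivalent to halting of the machine, which proves 1). A run that stops returns $\pm x_*$, and it takes more iterations than the machine takes steps. A computable bound on the iterations would thus decide halting, which proves 2). For the last statement, Theorem~\ref{thm:rate} gives the reduction in the opposite direction.
\end{proof}

\section{EXAMPLES}
Two analytical examples complete the picture. The first shows that the exponent in Theorem~\ref{thm:rate} is sharp. The second carries the construction of \S IV to another convexification method.

\subsection{Sublinear Convergence to Rank One}
Let $l\ge2$ and $d=2^l$. Take $Q_0=0$ and the following constraints on $x=(x_0,\dots,x_{l+1})$:
\begin{equation}\label{eq:slow}
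\begin{gathered}
x_0^2=1,\qquad|x|^2\le2,\qquad x_0x_{j+1}=x_j^2\quad(1\le j<l),\\
x_j(x_{l+1}-x_1)=0\quad(0\le j\le l),\qquad(x_{l+1}-x_1)^2=x_l^2.
\end{gathered}
\end{equation}
Let $\mathbf e$ be the last coordinate vector, and put
\[
b(\zeta)=(1,\zeta,\zeta^2,\zeta^4,\dots,\zeta^{d/2},\zeta),\qquad X(\zeta)=b(\zeta)b(\zeta)^T+\zeta^d\mathbf e\mathbf e^T.
\]
For small $|\zeta|$, the matrix $X(\zeta)$ is feasible, and hence optimal, for the relaxation.

\begin{prop}\label{prop:slow}
If $\zeta_0>0$ is sufficiently small, every run for (\ref{eq:slow}) with $X_0=X(\zeta_0)$ satisfies $r_k\to0$ and $r_k\ge k^{-d/(d-2)}/C$.
\end{prop}
\begin{proof}
For $X\in\cP$, let $c$ be its first column and $\zeta=X_{01}$. The second line of (\ref{eq:slow}) implies $X-X_{ll}\mathbf e\mathbf e^T\succeq0$, and the first line implies $X_{ll}\ge\zeta^d$. Taking a Schur complement gives
\begin{equation}\label{eq:lower}
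X\succeq cc^T+\zeta^d\mathbf e\mathbf e^T.
\end{equation}
Suppose $s=\lambda_2(X)$ is small. Then $X$ is within $O(s)$ of a rank one matrix and $X_{00}=1$, so $X=cc^T+O(s)$. It follows that $\zeta^d=O(s)$, that $c=b(\zeta)+O(s)$, and that the unit leading eigenvector is $\pm b(\zeta)/|b(\zeta)|+O(s)$.

Put $r_0=\zeta_0^d\ge\lambda_2(X_0)$. By (\ref{eq:descent}) with $D=0$, the sequence $r_k$ is nonincreasing, so these estimates hold for $X_k$ with $s\le r_k$. If $r_0$ is below every positive stalling level, Theorem~\ref{thm:rate} gives $r_k\to0$.

Let $\zeta_k=(X_k)_{01}$ and $\delta_k=|\zeta_{k+1}-\zeta_k|$. Write the projection of $\mathbf e$ on $v_k^\perp$ as $\sqrt{\kappa_k}\,t_k$ with $|t_k|=1$. Then $\kappa_k$ is close to $1$, $t_k$ is close to $\mathbf e$, and $t_k^Tb(\zeta_k)=O(r_k)$. Hence the first column $c$ of $X_{k+1}$ satisfies $|t_k^Tc|\ge\delta_k/2-O(r_k)$. Testing (\ref{eq:lower}) with $t_k$, and comparing $X_{k+1}$ with $X(\zeta_k)$, we find
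\begin{equation}\label{eq:two}
\kappa_k\zeta_{k+1}^d+\delta_k^2/8-Cr_k^2\le r_{k+1}\le\kappa_k\zeta_k^d+Cr_k^2.
\end{equation}
Since $\zeta_k^d-\zeta_{k+1}^d\le d|\zeta_k|^{d-1}\delta_k$, this gives $\delta_k\le Cr_k^{1-1/d}$. The same bound follows for $|\kappa_{k+1}-\kappa_k|$.

Let $q=2-2/d>1$. Applying (\ref{eq:two}) at $k$ and $k+1$ yields $r_{k+2}\ge r_{k+1}-Cr_k^q$, with $C$ independent of $\zeta_0$. For small $\zeta_0$, (\ref{eq:two}) also gives $r_1\ge r_0/2$. By induction, $r_{k+1}\ge r_k/2$ for all $k$, and then $r_{k+2}\ge r_{k+1}-4Cr_{k+1}^q$. So $r_k^{1-q}$ has bounded increments, and the claim follows from $1/(q-1)=d/(d-2)$.
\end{proof}

The exponent $d/(d-2)$ tends to one as $l$ grows. Hence no single $\alpha>0$ serves for all problems in Theorem~\ref{thm:rate}, and convergence to rank one need not be linear.

\subsection{The Convex-Concave Procedure}
Let $\mathcal C\subset\R^5\times\R^4$ be compact and convex, and consider minimizing
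\[
\Theta(b,x)=\max\Big\{b_5,\ \max_{j\le4}\,(b_j-x_j^2)\Big\}\quad\text{over }(b,x)\in\mathcal C.
\]
Applied to the epigraph form, the convex-concave procedure \cite{lipp} replaces $x_j^2$ by its tangent $2u_jx_j-u_j^2$ at the current point $u$. It solves the resulting convex problem and takes the optimal $x$ as the next $u$.

\begin{prop}
There is one compact set $\mathcal C$, the projection of a set defined by rational linear matrix inequalities, for which it is undecidable, given a rational initial point, whether the procedure ever attains $\Theta<0$.
\end{prop}
\begin{proof}
Use the system of Lemma~\ref{lem:tm} with $\theta=1/2$. Let $\mathcal C$ consist of the points
\[
x=\sum_e\cL_e[F_e],\qquad b_5=\tfrac1{10}\sum_e\cL_e[R],\qquad b_j=b_5+\sum_e\cL_e[p_jG_e(p)_j]\quad(j\le4),
\]
where $\cL_e\in\cK$, $\cL_e[p]\in\omega_e\Pi_e$ and $\sum_e\omega_e=1$. Let $u\in\Pi_i$ with $u_1>0$. Since $2F_e(p)=G_e(p)+p$, the $j$th linearized term equals $b_5+\sum_e\cL_e[(p_j-u_j)(G_e(p)_j-u_j)]$. Average the five terms, with weight $\rho_j/10$ for $j\le4$ and the remaining weight on $b_5$. This bounds the linearized objective from below by $(R(u)+\sum_e\cL_e[\Phi_e])/10$.

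By (\ref{eq:jensen}) and Lemma~\ref{lem:mom}, the only minimizer has $\cL_i$ equal to evaluation at $u$. There $x=F(u)$ and $\Theta=R(u)/10$. Started at $[\sigma_0,z_0,0]$, the procedure therefore follows the points $u^k$ of Theorem~\ref{thm:sim}. If the machine never halts, $\Theta$ stays positive. Otherwise the procedure reaches a point $[\sigma,0,\theta]$ with $\sigma\le\sigma_0$, where $R=(1-\theta)(3\sigma^2-\beta\theta)<0$.
\end{proof}

\section{CONCLUSIONS}
This paper has determined the worst-case behavior of exact IRM on QCQPs with a bounded relaxation. The rank residual tends to one of finitely many levels faster than $1/k$, and no better exponent holds for all problems. Whether that level is zero is undecidable, even for feasible problems of fixed size and for an open set of objectives. Every decidable sufficient condition for success must therefore miss some problems on which IRM succeeds. These results do not address generic constraints or inexact subproblem solutions. The simulation also depends on the nonsmooth penalty, so the corresponding question for trace and log-det penalties is left open.

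\end{document}
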